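# Jitter: Minimax Budget Allocation For Approximate Nearest Neighbor Search Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted approximate nearest neighbor (ANN) search divides a fixed amount of effort among the queries of a workload. The Ledger framework learns this division from audits, which compare each answer with the answer of the widest listed search. If that search misses a share $\omega$ of the true neighbors, part of the recall that audits report is false. Ledger's guarantee gives up $2\omega$ per query for this. We ask how much true recall has to be given up, and which allocation gives up the least.

We answer exactly, for nested searches with exact audit tables and a budget that holds in expectation. For known $\omega$, the minimax loss is $\omega(1-\omega)$. Maximizing audited recall does not attain it. An optimal allocator, Jitter, draws Ledger's tariff from a clipped uniform distribution. To guarantee a loss of at most $c\omega$ for every $\omega$, with $0<c\le1$, it is necessary and sufficient to multiply the budget above the base price by $(1+c)^2/(4c)$. A fixed tariff needs the factor $1/c$. Without the clip, Jitter needs no knowledge of $\omega$, and its true recall is at least the square of the best in its class of rules. The lower bounds hold for beam search on adversarial graphs of bounded degree. We extend the upper bounds to hard budgets on i.i.d. streams and on batches with known costs.

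## 1 Introduction

Graph indexes such as HNSW [13] answer a query by a best-first walk. The beam width, called the *price*, determines how far the walk goes. Mittal, Li, Koudas and Das [15] recently posed the problem of choosing prices for a whole workload under one budget. Their framework, Ledger, groups queries into *balls* and keeps a table of recall and cost for each ball. It serves a query at the price that maximizes recall minus $\lambda$ times cost, where the *tariff* $\lambda$ is tuned to the budget.

**Overview Of Audited Allocation:** exact neighbors are expensive, so Ledger fills its tables from *audits*. An audit runs a query at the top price and scores every lower price against that answer. The tables therefore hold *relative* recall, while the user cares about *true* recall. Let $\omega$ be the share of true neighbors that the top price misses. On $T$ queries, the regret bound of [15, Corollary 1] contains the term $2\omega T$, which further audits do not reduce. To our knowledge, this is the best published guarantee on the true recall of an audited allocation.

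**The Case For A Random Tariff:** the difference between the two recalls may be concentrated on the upgrades that look best. A walk in the wrong region can improve its answer cheaply without finding a true neighbor.

> **Example 1 (A Cheap Decoy).** In a workload, 60% of the queries are answered exactly at the base price, and the rest have recall zero there. For 20%, an upgrade of 101 distance computations finds the exact answer. For the last 20%, an upgrade of 100 finds a closer answer that is still entirely wrong, and no listed price does better. Audits report full recall for both upgrades. With 20 units per query for upgrades, a fixed tariff buys only the cheaper one. Its true recall is 0.6, although 0.798 was affordable.

**Our Approach:** Jitter keeps Ledger's audits, tables and lookup. For each query it draws $U$ uniformly from $(0,1)$ and uses the tariff
$$\lambda=\Lambda\cdot\max\{c,U\}.$$
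The scale $\Lambda$ is tuned to the budget, and $c\in[0,1]$ is the *clip*. A fixed tariff is the case $c=1$. We measure loss against the best allocation that uses the same class of pricing rules but knows their true recall. Our contributions are as follows. The first three assume exact audit tables and a budget in expectation.

**First**, we determine the minimax loss for every $\omega$ and every amount of extra budget, and show that Jitter with a suitable clip attains it (Theorems 1 and 3). At equal budgets it is $\omega(1-\omega)$.

**Second**, we determine the worst-case loss of maximizing relative recall (Proposition 1). Table 1 shows the difference. To guarantee a loss of $\omega/2$, Jitter needs 12.5% more budget, and a fixed tariff needs 100% more.

**Third**, we show that Jitter with $c=0$ has true recall at least $\mathrm{OPT}^2$. Its miss rate is also within the optimal factor of the best miss rate at every smaller budget simultaneously (Theorem 2).

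**Fourth**, we give versions with hard budgets (Section 5). With learned tables on an i.i.d. stream and known $\omega$, the term $2\omega T$ becomes $\omega(1-\omega)T$.

**Fifth**, we find the corresponding constants for searches that are not nested (Theorem 5).

*Table 1: Factor On The Upgrade Budget Needed To Guarantee A Loss For Every $\omega$*

| Loss | $c\omega$ | $0.9\omega$ | $\omega/2$ | $\omega/4$ | $\omega/10$ |
|---|---|---|---|---|---|
| Fixed tariff | $1/c$ | 1.111 | 2 | 4 | 10 |
| Jitter (optimal) | $(1+c)^2/(4c)$ | 1.003 | 1.125 | 1.563 | 3.025 |

## 2 Data Model And Problem Statement

**Inputs:** we follow [15]. A query $q$ has $k$ true neighbors $\mathcal N_k^*(q)$, with ties in distance broken by a fixed rule. The price list is $p_1<\dots<p_G$. The search at price $p$ visits at least $k$ vectors and returns the $k$ nearest of them, $\mathcal N_k(q,p)$. Its recall is $\mathrm{rec}(q,p)=|\mathcal N_k(q,p)\cap\mathcal N_k^*(q)|/k$.

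Every query pays for its search at the base price $p_1$. The further cost of price $p$ is the *upgrade cost* $u(q,p)$, which is bounded. Queries have distribution $\mathcal D$, which for a batch is uniform on the batch. The top price has miss rate $\omega=1-\mathbb E\,\mathrm{rec}(q,p_G)$.

**Assumption 1 (Nested Searches).** The visited set and the cost of a query are nondecreasing in the price.

Beam search has this property [2, 15]. We assume it everywhere except in Section 6.

The *transcript* of a query consists of the query and everything its search at $p_G$ reads: the visited vectors, the adjacency lists of the expanded vertices, and the costs. A *rule* $\tau$ assigns each query a price as a function of its transcript. Its cost, true recall and relative recall are
$$C(\tau)=\mathbb E\,u(q,\tau(q)),\qquad \mathrm{Rec}(\tau)=\mathbb E\,\mathrm{rec}(q,\tau(q)),\qquad R(\tau)=\mathbb E\,\frac{|\mathcal N_k(q,\tau(q))\cap\mathcal N_k(q,p_G)|}{k}.$$
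A *lottery* is a distribution over rules. The three quantities extend to lotteries by averaging.

**Definition 1 (Rule Class).** A rule class $\mathcal A$ is a finite set of rules that contains the constant rules $p_1$ and $p_G$ and is closed under pointwise maximum $\vee$ and minimum $\wedge$. We write $\mathrm{OPT}(\rho)$ for the largest true recall of a lottery over $\mathcal A$ with cost at most $\rho$.

Three classes correspond to the allocators of [15].

- *Ball rules* choose one price per ball.
- *Stopping rules* read a finite-valued state of the walk after each price and decide whether to continue. The maximum of two such rules continues while either does, and the minimum while both do.
- *Batch assignments* are all assignments of prices to a finite batch.

**Definition 2 (Audit-Based Allocator).** An allocator is audit-based if its prices depend only on transcripts, the rule class, the budgets, the number $\omega$ and its own coins. It may see any number of transcripts for free, or their exact distribution.

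> **Problem 1 (Allocation Without Ground Truth).** Given $\rho>0$ and $\beta\in(0,1]$, find an audit-based allocator with expected upgrade cost at most $\rho$ per query that minimizes the worst-case *loss*, which is $\mathrm{OPT}(\beta\rho)$ minus its true recall.

The allocator thus has $1/\beta$ times the budget of the benchmark.

**The Value Of The Problem:** put $s=\sqrt{1-\beta}$. We will show that the minimax loss is
$$L(\beta,\omega)=\begin{cases}\dfrac{1-s}{1+s}\,\omega & \text{if }\omega\le s,\\[2ex] (1-\omega)-\dfrac{(1-\omega)^2}{\beta} & \text{if }\omega\ge s.\end{cases}\tag{1}$$
In particular $L(1,\omega)=\omega(1-\omega)$. For $0\le\theta\le1/(1+s)$, define
$$\sigma_\theta=1-2\theta+\beta\theta^2,\qquad \ell_\theta(\omega)=(1-\omega)\,\sigma_\theta+\omega\,\beta\theta^2 .$$
In this range $\sigma_\theta=(1-\theta)^2-s^2\theta^2\ge0$. Substitution in the two cases of (1) gives
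$$\ell_{\theta^*}(\omega)=L(\beta,\omega)\qquad\text{for }\theta^*=\frac{1-\max\{\omega,s\}}{\beta}\le\frac1{1+s}.\tag{2}$$

## 3 The Jitter Framework

**Overview:** we treat each vector of an audited answer as an item, which may be true or false. We then divide the cost of searching among the items. Under a uniform tariff, all items that are not found with certainty receive the same expected spend. This limits what false items can take from true ones.

### 3.1 True And False Items

An *item* is a pair $(q,v)$ with $v\in\mathcal N_k(q,p_G)$. Let $\mu$ be the distribution that draws $q$ from $\mathcal D$ and then $v$ uniformly from this answer. All integrals are over $\mu$, and we ignore null sets. An item is *true* if $v\in\mathcal N_k^*(q)$. The set $S$ of true items has $\mu(S)=1-\omega$. A rule $\tau$ *finds* the items in $F_\tau=\{(q,v):v\in\mathcal N_k(q,\tau(q))\}$.

**Lemma 1.** *For all rules, $R(\tau)=\mu(F_\tau)$ and $\mathrm{Rec}(\tau)=\mu(F_\tau\cap S)$. Moreover $F_{\tau\vee\tau'}=F_\tau\cup F_{\tau'}$ and $F_{\tau\wedge\tau'}=F_\tau\cap F_{\tau'}$. Both $f=R$ and $f=C$ satisfy*
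$$f(\tau\vee\tau')+f(\tau\wedge\tau')=f(\tau)+f(\tau').\tag{3}$$

*Proof.* A vector among the $k$ nearest of the set visited at $p_G$ is among the $k$ nearest of every subset that contains it. So an item is found exactly when it is visited, and this is monotone in the price. The two set identities follow.

A true neighbor is returned whenever it is visited. Hence a true neighbor returned at any price is also returned at $p_G$, and is an item. This gives the formula for $\mathrm{Rec}$. The formula for $R$ is its definition, and (3) holds query by query. ∎

### 3.2 Cost Shares

Items do not have separate costs, because a walk must pass its early steps to reach the later ones. The next lemma supplies a substitute. Its construction is the classical decomposition by densities [10].

**Lemma 2 (Cost Shares).** *For every rule class $\mathcal A$ there is a function $\pi\ge0$ on items, with finitely many values, such that:*

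*(a) $C(\tau)\ge\int_{F_\tau}\pi$ for every $\tau\in\mathcal A$.*

*(b) For $\lambda>0$, every maximizer $\tau$ of $R-\lambda C$ over $\mathcal A$ has equality in (a) and satisfies $\{\lambda\pi<1\}\subseteq F_\tau\subseteq\{\lambda\pi\le1\}$.*

*(c) There are a least maximizer $\tau_\lambda^-$ and a greatest maximizer $\tau_\lambda^+$. They find exactly $\{\lambda\pi<1\}$ and $\{\lambda\pi\le1\}$, respectively.*

*Proof.* Let $\tau_0$ be the constant rule $p_1$, and set $\pi=0$ on $F_{\tau_0}$. While $R(\tau_{j-1})<1$, choose $\tau_j\in\mathcal A$ with $\tau_j\ge\tau_{j-1}$ and $R(\tau_j)>R(\tau_{j-1})$ so as to minimize
$$\pi_j=\frac{C(\tau_j)-C(\tau_{j-1})}{R(\tau_j)-R(\tau_{j-1})}.$$
Set $\pi=\pi_j$ on $E_j=F_{\tau_j}\setminus F_{\tau_{j-1}}$. The constant rule $p_G$ is always a candidate and $\mathcal A$ is finite, so the chain ends at a rule $\tau_n$ that finds all items.

Every rule of the chain has equality in (a). The ratio from $\tau_{j-1}$ to $\tau_{j+1}$ is an average of $\pi_j$ and $\pi_{j+1}$ with positive weights, and it is at least $\pi_j$ by minimality. Hence $\pi_j\le\pi_{j+1}$.

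For (a), put $\tau'=(\tau\wedge\tau_j)\vee\tau_{j-1}\in\mathcal A$. Beyond $F_{\tau_{j-1}}$, this rule finds exactly $F_\tau\cap E_j$. By (3) and the minimality of $\pi_j$,
$$C(\tau\wedge\tau_j)-C(\tau\wedge\tau_{j-1})=C(\tau')-C(\tau_{j-1})\ge\pi_j\,\mu(F_\tau\cap E_j).$$
If the last measure is zero, the inequality holds because cost is monotone. Now sum over $j$, and use $C(\tau\wedge\tau_0)=0$ and $C(\tau\wedge\tau_n)\le C(\tau)$.

For (b), part (a) gives
$$R(\tau)-\lambda C(\tau)\le\int_{F_\tau}(1-\lambda\pi)\le\int(1-\lambda\pi)^+ .$$
Since the $\pi_j$ are nondecreasing, one rule of the chain finds exactly $\{\lambda\pi<1\}$ and one finds exactly $\{\lambda\pi\le1\}$. Both attain the right side. So every maximizer makes both inequalities tight, which is (b).

By (3), the maximizers are closed under $\vee$ and $\wedge$. The least one lies below the first of these two rules, and the greatest lies above the second. With (b), this proves (c). ∎

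### 3.3 The Random Tariff

> **Algorithm 1: Jitter$(c,\rho)$**
>
> 1. Choose $\Lambda>0$ and $\xi\in[0,1]$ so that steps 2 and 3 have expected upgrade cost $\rho$.
> 2. For each query, draw $U$ uniformly from $(0,1)$ and set $\lambda=\Lambda\max\{c,U\}$.
> 3. Serve the query by $\tau_\lambda^+$ with probability $\xi$, and by $\tau_\lambda^-$ otherwise.

The algorithm uses only $R$ and $C$, so it is audit-based. The coin $\xi$ only breaks ties. Write $\mathcal J$ for the resulting lottery and put $z=\Lambda\pi$. By Lemma 2(c), an item is found with probability
$$y=\begin{cases}\min\{1,1/z\}&\text{if }cz<1,\\ \xi c&\text{if }cz=1,\\ 0&\text{if }cz>1.\end{cases}\tag{4}$$
In every case $zy\le1$.

**Meeting The Budget:** by Lemma 2(b), $C(\mathcal J)=\int\pi y$. This equals $\int\pi$ for small $\Lambda$ and tends to $0$ as $\Lambda$ grows. It is continuous in $\Lambda$ except for finitely many jumps, each of which is filled by varying $\xi$. So step 1 succeeds whenever $0<\rho<\int\pi$.

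If $\rho\ge\int\pi$, Jitter uses a fixed tariff small enough to find every item. Its recall is then $1-\omega$, which no rule exceeds. All our upper bounds are immediate in this case, and we omit it from the proofs.

Let $\nu$ be any lottery over $\mathcal A$, and let $w$ be the probability with which it finds an item. By Lemma 2(a),
$$\int zy=\Lambda\rho\le1,\qquad \int zw\le\Lambda\,C(\nu).\tag{5}$$

**Ball Rules:** here $\tau_\lambda^\pm$ is Ledger's table lookup, with ties broken upward or downward. Consider a segment of slope $\gamma>c\Lambda$ on the concave majorant of a ball's row. Jitter buys it with probability $\min\{1,\gamma/\Lambda\}$. Step 1 therefore reduces to sorting the slopes, and each query costs one lookup.

> **Example 2.** In Example 1, take $c=0$. Then $\Lambda=0.02$, and the two upgrades are bought with probabilities $0.495$ and $0.5$. True recall rises from 0.6 to 0.699, while relative recall falls by about 0.001.

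### 3.4 Guarantees

**Lemma 3.** *Let $0\le\theta\le1/(1+s)$ and $c=\max\{0,2\theta-1\}$. If $z\ge0$ and $y$ satisfy (4) for some $\xi\in[0,1]$, then for every $w\in[0,1]$,*
$$w-y+\theta^2z(\beta y-w)\le\sigma_\theta.\tag{6}$$
*For $w=1$, inequality (6) also holds whenever $y=\min\{1,1/z\}$.*

*Proof.* The left side is affine in $w$, so it suffices to check $w=1$ and $w=0$.

For $w=1$, it equals $\varphi(y)=1-y+\theta^2z(\beta y-1)$. We have
$$\varphi(1)=\theta^2z(\beta-1)\le0,\qquad \varphi(1/z)=1+\beta\theta^2-\Big(\frac1z+\theta^2z\Big)\le1+\beta\theta^2-2\theta=\sigma_\theta .$$
This covers $y=\min\{1,1/z\}$. If $cz\ge1$, then $c=2\theta-1\le\theta^2$, so $\varphi(0)=1-\theta^2z\le0$. This covers $cz>1$. If $cz=1$, then $y$ lies between $0$ and $1/z$, and $\varphi$ is affine.

For $w=0$, the left side is $y(\beta\theta^2z-1)$. It is positive only if $y>0$ and $\beta\theta^2z>1$. In that case $y\le1/z$ and $1/z\ge c\ge2\theta-1$. So it is at most $\beta\theta^2-1/z\le\sigma_\theta$. ∎

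> **Theorem 1 (Loss Of Jitter).** *Let $\mathcal A$ be any rule class, $\rho>0$, $\beta\in(0,1]$ and $0\le\theta\le1/(1+s)$. Run Jitter on the exact $R$ and $C$ with clip $c=\max\{0,2\theta-1\}$. Then every lottery $\nu$ over $\mathcal A$ satisfies*
> $$\mathrm{Rec}(\nu)-\mathrm{Rec}(\mathcal J)\le\ell_\theta(\omega)+\frac{(C(\nu)-\beta\rho)^+}{\rho}.$$
> *In particular, $\theta=\theta^*$ gives $\mathrm{OPT}(\beta\rho)-\mathrm{Rec}(\mathcal J)\le L(\beta,\omega)$.*

*Proof.* Integrate (6) over the true items. On the false items, use $\theta^2z(\beta y-w)\le\beta\theta^2$, which follows from $zy\le1$. The sum is
$$\int_S(w-y)+\theta^2\int z(\beta y-w)\le(1-\omega)\sigma_\theta+\omega\beta\theta^2=\ell_\theta(\omega).$$
By Lemma 1, the first term is $\mathrm{Rec}(\nu)-\mathrm{Rec}(\mathcal J)$. By (5), the second is at least $-\theta^2\Lambda(C(\nu)-\beta\rho)$, and $\theta^2\Lambda\le1/\rho$. The last claim follows from (2). ∎

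The choice $\theta^*$ can depend on $\omega$, which audits do not reveal. The next two results do not need its value.

**Corollary 1 (Choosing The Clip).** *In the setting of Theorem 1:*

*(a) For any guess $\omega_0\in[0,1]$, the clip $c=\max\{0,1-2\omega_0\}$ gives*
$$\mathrm{Rec}(\mathcal J)\ge\mathrm{OPT}(\rho)-\omega(1-\omega)-(\omega-\omega_0)^2 .$$

*(b) Any clip $c\in(0,1]$ gives, for every $\omega$,*
$$\mathrm{Rec}(\mathcal J)\ge\mathrm{OPT}\Big(\frac{4c}{(1+c)^2}\,\rho\Big)-c\,\omega .$$

*Proof.* For (a), take $\beta=1$ and $\theta=1-\omega_0$. For (b), take $\beta=4c/(1+c)^2$ and $\theta=(1+c)/2=1/(1+s)$. Then $\sigma_\theta=0$ and $\beta\theta^2=c$. ∎

> **Theorem 2 (The Uniform Tariff).** *Run Jitter on the exact $R$ and $C$ with $c=0$. For every $\beta\in(0,1]$, with $\delta=1-\mathrm{OPT}(\beta\rho)$,*
> $$1-\mathrm{Rec}(\mathcal J)\le\delta+L(\beta,\delta)\qquad\text{and}\qquad 1-\mathrm{Rec}(\mathcal J)\le\frac{2\delta}{1+\sqrt{1-\beta}} .$$
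> *In particular, $\mathrm{Rec}(\mathcal J)\ge\mathrm{OPT}(\rho)^2$.*

*Proof.* Let $\nu$ attain $\mathrm{OPT}(\beta\rho)$ and put $w'=w\mathbf 1_S$. Then $\int w'=1-\delta$ and $\mathrm{Rec}(\mathcal J)\ge\int w'y$. By (5), $\int z(\beta y-w')\ge0$. For every $\theta\in[0,1/(1+s)]$, the last part of Lemma 3 gives
$$w'(1-y)+\theta^2z(\beta y-w')=w'\varphi(y)+(1-w')\beta\theta^2zy\le w'\sigma_\theta+(1-w')\beta\theta^2 .$$
Integrating, we get $1-\delta-\mathrm{Rec}(\mathcal J)\le\ell_\theta(\delta)$. Equation (2) with $\delta$ in place of $\omega$ gives the first bound, and $\theta=1/(1+s)$ gives the second. Finally, $1-\delta-L(1,\delta)=(1-\delta)^2$. ∎

The uniform tariff has a second description. The value $y=\min\{1,1/z\}$ maximizes $\ln y-zy$ on $(0,1]$. So by (5), Jitter with $c=0$ maximizes $\int\ln y$ within the budget, whereas a fixed tariff maximizes $\int y$. It is thus the Nash product rule with items as voters. In that light, the case $\beta=1$ of Theorem 2 is a form of the average fair share property of Aziz, Bogomolnaia and Moulin [3].

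**Corollary 2 (Shallow Audits).** *Suppose that walks can be continued beyond $p_G$, and that $u(q,p_G)\ge\rho/\varepsilon$ for every query whose walk continues. Let $\nu$ be a lottery of cost at most $\beta\rho$ whose rules may use the higher prices, and lie in $\mathcal A$ once truncated at $p_G$. Then Jitter with $c=0$ satisfies*
$$1-\mathrm{Rec}(\mathcal J)\le\frac{2}{1+s}\big(1-\mathrm{Rec}(\nu)+\varepsilon\big).$$

*Proof.* By Markov's inequality, truncation changes the answer with probability at most $\varepsilon$. Hence $\mathrm{OPT}(\beta\rho)\ge\mathrm{Rec}(\nu)-\varepsilon$, and Theorem 2 applies. ∎

If prices are caps on distance computations, audits that go $\rho/\varepsilon$ beyond the base search suffice for this guarantee, whatever the size of the collection.

## 4 Matching Lower Bounds

Fix $k$ and any list of beam widths $k=p_1<\dots<p_G$ with $G\ge2$. Beam search of width $p$ repeatedly expands the nearest unexpanded vertex among the $p$ nearest visited vertices, and stops when there is none. Cost counts distance computations.

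**The Gadgets:** the instances lie on the real line. Gadget $j$ has one query $q_j=100j$ and a length $Z\ge p_G$. Its vertices lie to the right of $q_j$, at distinct distances:

- There are $k$ *start* vertices at distances in $(4,5)$. One of them, the entry, is adjacent to the others.
- A path $b_1,\dots,b_Z$ has decreasing distances in $(5,6)$, and $b_1$ is adjacent to the entry.
- There are $k$ *candidates*, and a *gate* at distance 8. All are adjacent to $b_Z$.
- There are $k$ *hidden* vertices, adjacent to the gate.

Gates of consecutive gadgets are adjacent, so the graph is connected and has degree at most $k+3$. The search for $q_j$ begins at its own entry, as it would below an upper layer that links the entries in a path. Each gadget is one ball, and $\mathcal A$ is the class of ball rules. There are three types of gadget.

| Type | Candidates at | Hidden vertices at | Recall at $p_1$ | Recall above $p_1$ |
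|---|---|---|---|---|
| easy | $(6,7)$ | $(9,10)$ | 1 | 1 |
| genuine | $(2,3)$ | $(9,10)$ | 0 | 1 |
| decoy | $(2,3)$ | $(1,2)$ | 0 | 0 |

To verify the table, note that width $k$ visits the start vertices and $b_1$, and then stops. At a larger width, the latest path vertex is the $(k+1)$-th nearest visited vertex. So the walk runs down the path and visits the candidates and the gate. More than $p_G$ visited vertices are then nearer than the gate, so the gate is never expanded.

Every upgrade therefore costs $Z+k$. Also, changing a genuine gadget into a decoy moves only hidden vertices and changes no transcript.

> **Theorem 3 (Lower Bound).** *Fix $k$, the beam widths above, $\beta\in(0,1]$, $\omega\in(0,1)$ and $\varepsilon>0$. There are a budget $\rho$ and a finite family of gadget instances, each with top-price miss rate $\omega$ and $\mathrm{OPT}(\beta\rho)=1-\omega$, such that every audit-based allocator with budget $\rho$ has loss at least $L(\beta,\omega)-\varepsilon$ on one of them.*

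*Proof.* Define
$$\psi(x)=x-\frac{x^2}{\beta(x+\omega)} .$$
Let $x^*=\omega(1-s)/s$ if $\omega\le s$, and $x^*=1-\omega$ otherwise. In both cases $0<x^*\le1-\omega$ and $\psi(x^*)=L(\beta,\omega)$. Choose $x\in(0,1-\omega]$ such that $\psi(x)\ge L(\beta,\omega)-\varepsilon$ and $x/(x+\omega)$ is a rational number $K'/K$.

Take $K$ gadgets, each with query probability $(x+\omega)/K$. Make a uniformly random set of $K'$ of them genuine and the others decoys. Add one easy gadget with probability $1-x-\omega$, and put $\rho=x(Z+k)/\beta$. The decoys have total probability $\omega$. The budget $\beta\rho$ pays for all genuine upgrades, so $\mathrm{OPT}(\beta\rho)=1-\omega$.

For $j\le K$, let $a_j$ be the expected share of the workload that equals $q_j$ and is upgraded. The transcripts are the same throughout the family, so $a_j$ does not depend on which gadgets are genuine. The budget gives $\sum_ja_j\le x/\beta$. Averaged over the family, the allocator's recall is
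$$1-x-\omega+\frac{x}{x+\omega}\sum_ja_j\le1-\omega-\psi(x).\qquad∎$$

Theorems 1 and 3 show that $L$ is the value of Problem 1. (For $\omega\in\{0,1\}$, we have $L=0$.) Since $\delta=\omega$ in these instances, the bounds of Theorem 2 are also optimal. Letting $\omega\to0$ shows that the budget factor in Corollary 1(b) cannot be reduced.

> **Proposition 1 (Maximizing Relative Recall).** *Every lottery over $\mathcal A$ that maximizes $R$ subject to $C\le\rho$ has loss at most $\min\{\beta\omega,1-\omega\}$. For every $\beta\in(0,1]$ and $\omega\in(0,1)$, gadget instances bring its loss arbitrarily close to this value.*

*Proof.* Take $\Lambda$ from Jitter with $c=1$. That lottery maximizes $R-\Lambda C$ and has cost $\rho$. Hence every maximizer of $R$ within the budget also has cost $\rho$ and is supported on maximizers of $R-\Lambda C$.

Let $y$ be the probability with which such a maximizer finds an item. By Lemma 2(b), $y=1$ where $z<1$, $y=0$ where $z>1$, and (5) holds. On true items,
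$$w-y+z(\beta y-w)=(w-y)(1-z)-(1-\beta)zy\le0 .$$
On false items, $z(\beta y-w)\le\beta$. Integrating as in Theorem 1 bounds the loss by $\beta\omega$. The loss is also at most $\mathrm{OPT}(\beta\rho)\le1-\omega$.

For the converse, take a decoy of length $Z$ and probability $\omega$. Take a genuine gadget of length $Z+1$ and probability
$$x=\min\Big\{\beta\omega\,\frac{Z+k}{Z+k+1},\ 1-\omega\Big\},$$
and give the remaining probability to an easy gadget. Put $\rho=\omega(Z+k)$. The decoy yields strictly more relative recall per unit of cost, so it receives the whole budget. The benchmark can afford all genuine upgrades, so the loss is $x$. Let $Z\to\infty$. ∎

At $\beta=1$ and $\omega=1/2$, maximizing relative recall can thus give true recall arbitrarily close to zero when the optimum is $1/2$. The uniform tariff then guarantees $1/4$.

## 5 Jitter Under A Hard Budget

### 5.1 The Online Solution

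Let $T$ queries be drawn independently from $\mathcal D$. The total budget is $bT$, and it now also pays for base searches and audits. As in [15], a base search spends at most $\bar f<b$, and a search at $p_G$ spends at most $A\ge b$. Put $g=b-\bar f$, and let $\rho$ be $b$ minus the mean base spend. Let $h=\ln(2|\mathcal A|)$ and $N=\lceil T^{2/3}h^{1/3}\rceil$. For $K$ balls, $h=K\ln G+\ln2$.

**The Policy:** audit the first $N$ queries. Serve the others by Jitter for the empirical distribution of these audits, with budget $\hat\rho$ equal to $b$ minus their mean base spend.

We keep a reserve, as [15] does. Query $t$ *has slack* if at least $A+(T-t)\bar f$ of the budget remains when it arrives. From the first query without slack onward, every query is served at $p_1$.

> **Theorem 4 (Streams).** *Fix $\mathcal A$ before the stream, and choose $\beta$, $\theta$ and $c$ as in Theorem 1. Under the assumptions above, the policy never spends more than $bT$, and its expected total true recall is at least*
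> $$T\big(\mathrm{OPT}(\beta\rho)-\ell_\theta(\omega)\big)-O\Big(\frac Ag\,T^{2/3}h^{1/3}\Big).$$

*Proof.* By induction, at least $(T-t)\bar f$ remains after query $t$, so the budget holds. The recall bound is trivial if $N\ge T$. Otherwise, first consider the run without the reserve. Hats denote quantities of the empirical distribution.

Let $\nu$ attain $\mathrm{OPT}(\beta\rho)$. Theorem 1 applies to the empirical distribution, and $\hat\rho\ge g$. Hence
$$\widehat{\mathrm{Rec}}(\hat{\mathcal J})\ge\widehat{\mathrm{Rec}}(\nu)-\ell_\theta(\hat\omega)-\frac{(\hat C(\nu)-\beta\hat\rho)^+}{g}.$$
Since $\ell_\theta$ is affine, the first two terms on the right have expectation $\mathrm{OPT}(\beta\rho)-\ell_\theta(\omega)$. The quantity $\hat C(\nu)-\beta\hat\rho$ is a mean of $N$ independent variables with nonpositive expectation and range of length at most $A$. Its positive part therefore has expectation at most $A/\sqrt N$.

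Put $\eta=\sqrt{h/N}$. The maximal inequality that follows from Hoeffding's lemma gives
$$\mathbb E\max_{\tau\in\mathcal A}\big(\widehat{\mathrm{Rec}}(\tau)-\mathrm{Rec}(\tau)\big)^+\le\eta .$$
This step does not require the policy to observe true recall. So each query after the audits has expected recall at least $\mathrm{OPT}(\beta\rho)-\ell_\theta(\omega)-\eta-A/(g\sqrt N)$. Each audited query has expected recall $1-\omega\ge\mathrm{OPT}(\beta\rho)$.

Let $D\ge0$ be the largest amount by which the mean spend of a rule exceeds its empirical mean spend. The same inequality gives $\mathbb ED\le A\eta$. Given the audits, the later spends are independent, lie in $[0,A]$, and have mean at most $b+D$. Put $M=\max_{0\le t\le T}\sum_{i\le t}(\mathrm{spend}_i-b)$. Doob's $L^2$ inequality gives
$$\mathbb EM\le A\,(N+T\eta+\sqrt T).$$

Now restore the reserve. If $t$ is the first query without slack, then $b(T-t+1)-M<A+(T-t)\bar f$, so $T-t+1<(A+M)/g$. The reserve changes only these last queries, and each loses at most 1. Adding the losses and substituting $N$ completes the proof. ∎

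Ledger measures regret against the best assignment in hindsight. The expected recall of that assignment is at most $T(\mathrm{OPT}(\rho)+\Delta_{\rm res})$, where the resolution gap $\Delta_{\rm res}$ is the advantage of per-query prices over ball prices under a budget in expectation. With a guess $\omega_0$, Theorem 4 therefore bounds the regret by
$$T\Delta_{\rm res}+T\big(\omega(1-\omega)+(\omega-\omega_0)^2\big)+O\big((A/g)\,T^{2/3}h^{1/3}\big).$$
The exponent $2/3$ is that of [15]. The improvement is in the term that is linear in $T$.

### 5.2 Jitter For The Batch

> **Proposition 2 (Known Costs).** *Consider a batch of $m$ queries with known upgrade costs and upgrade budget $mρ$. There is a random assignment of prices that keeps the budget on every run and has expected mean true recall at least $\mathrm{Rec}(\mathcal J)-1/m$.*

*Proof.* Jitter gives each query a distribution over prices. These distributions form a point of the polytope defined by nonnegativity, one equation per query and the budget inequality. Write this point as a convex combination of vertices, and draw a vertex with its weight. This preserves expected true recall.

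A vertex has at most $m+1$ nonzero coordinates, so it splits at most one query between prices. Serve that query at $p_1$. ∎

## 6 Searches That Are Not Nested

Restarts, or different indexes, give searches that do not contain each other. Consider any finite set of *configurations*. Each returns $k$ vectors per query and has an expected cost, and at least one costs at most $\rho$.

An audit runs all of them and keeps the $k$ nearest vectors returned. Items and $\omega$ now refer to this pooled answer, which contains every true neighbor that any configuration returns. Let $\mathrm{OPT}(\rho)$ be the best true recall of a lottery over single configurations with expected cost at most $\rho$.

A *tuner* knows the distribution of the audits. It draws a set of configurations independently of the query, pays the sum of their costs, and returns the $k$ nearest vectors in their answers. It finds an item exactly when one of these configurations does.

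> **Theorem 5 (Arbitrary Configurations).**
>
> *(a) For any guess $\omega_0\in[0,1/2)$, a tuner of expected cost at most $\rho$ has recall at least $\mathrm{OPT}(\rho)-\omega(1-\omega)-(\omega-\omega_0)^2$.*
>
> *(b) For an integer $\alpha\ge2$, put $\kappa_\alpha=(\alpha-1)^{\alpha-1}/\alpha^\alpha$. A tuner of expected cost at most $\alpha\rho$ has recall at least $\mathrm{OPT}(\rho)-\kappa_\alpha\omega$.*
>
> *(c) For $0<\omega\le1-1/\alpha$, no tuner guarantees a smaller loss than in (b) over all sets of configurations.*

*Proof.* For $c\in(0,1]$, let $\Phi$ be a concave function with $\Phi'(y)=1/\max\{c,y\}$. Among lotteries of cost at most $\rho$, take one whose finding probabilities $y$ maximize $\int\Phi(y)$. Put $z=\Phi'(y)$. By first-order optimality, the finding probabilities $w$ of every lottery of cost at most $\rho$ satisfy
$$\int z(y-w)\ge0.\tag{7}$$

(a) Take $c=1-2\omega_0$. Each pair $(z,y)$ satisfies (4) for some $\xi$. Repeat the proof of Theorem 1 with $\beta=1$ and $\theta=1-\omega_0$, using (7) in place of (5).

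(b) Take $c=\kappa_\alpha=\max_{0\le y\le1}y(1-y)^{\alpha-1}$, and run $\alpha$ independent draws from the lottery. An item is found with probability $Y=1-(1-y)^\alpha$. We claim that
$$w-Y+cz(y-w)\le0\qquad\text{for all }w\in[0,1].$$
For $w=0$, this follows from $czy\le y\le Y$. For $w=1$, it follows from $\max\{c,y\}(1-y)^{\alpha-1}\le c$. Integrate the claim over the true items and $cz(y-w)\le c$ over the false items, and apply (7).

(c) Take $K$ configurations of unit cost, $\rho=1$, and $r=\omega/(1-1/\alpha)\le1$. With probability $1-r$, all configurations return the exact answer. Otherwise the query has a near set and a far set of $k$ vectors each. Each configuration independently returns the near set with probability $1/\alpha$, and the far set otherwise.

Choose a configuration $a^*$ uniformly, once for the instance. The near set is exact if $a^*$ returns it. If $a^*$ does not, there are $k$ still nearer vectors that no configuration returns. The pooled miss rate is then $\omega$, configuration $a^*$ has recall $1-\omega$, and the distribution of audits does not depend on $a^*$.

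A set of $j$ configurations without $a^*$ has loss at least $(r/\alpha)(1-1/\alpha)^j$. The tuner has $\mathbb Ej\le\alpha$, so its set contains $a^*$ with probability at most $\alpha/K$. By convexity, its average loss is at least
$$(r/\alpha)(1-1/\alpha)^\alpha-\alpha/K=\kappa_\alpha\omega-\alpha/K .$$
Let $K\to\infty$. ∎

For fixed $\omega\in(0,1)$ and a large budget factor $\alpha=1/\beta$, three losses can now be compared. Maximizing relative recall on nested searches loses $\omega/\alpha$. The best tuner of arbitrary configurations loses about $\omega/(e\alpha)$. Jitter on nested searches loses about $\omega/(4\alpha)$. The constant 4 thus depends on the same nesting that lets an audit be replayed.

## 7 Related Work And Conclusion

**Adaptive Effort And Budgets:** the budgeted problem, audits, tariffs and reserve come from Ledger [15], whose tariff is a Lagrange multiplier in the sense of Everett [9]. DARTH [7] stops each search at a learned estimate of its recall. Agrawal and Shiragur [1] learn beam widths from a Lagrangian allocation on training queries with exact neighbors. Li et al. [12] use graph spanners to certify or repair an answer, which goes beyond the audits studied here. Indyk and Xu [11] give worst-case guarantees and hard instances for particular graph constructions.

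**Randomization Against Wrong Values:** random prices are known to reduce minimax regret in monopoly pricing [4]. Mastin, Jaillet and Chin [14] compute randomized minimax-regret solutions under interval and scenario uncertainty. The closest adversary we know is that of Constantinescu and Wattenhofer [8], who select a fixed number of agents, some secretly worthless, so as to maximize the worst-case value. We instead bound the loss against an informed allocation, with shared search costs and unequal budgets. Casacuberta and Hardt [5] study allocation from coarse estimates, including the benefit of extra budget. The error we study persists with exact estimates.

**Fair Lotteries:** the average fair share property of the Nash rule [3] underlies the equal-budget case of Theorem 2, and Lemma 2 follows Fujishige's decomposition [10]. Repeated draws from one lottery, as in Theorem 5(b), are also used in committee selection [6]. To our knowledge, the connection to true recall, the clipped uniform tariff, the trade-off (1) and the matching lower bounds are new.

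**Conclusion And Future Work:** an allocator that sees only audits must lose $L(\beta,\omega)$ in the worst case, and a clipped uniform tariff loses no more. These are worst-case statements, and we report no experiments. The graphs of Section 4 are adversarial and are not outputs of the HNSW construction. On workloads where relative recall ranks upgrades correctly, a fixed tariff can do better than a random one. It remains to measure how strongly false items concentrate on cheap upgrades in real indexes, and to find the minimax loss when a few exact searches can be bought from the same budget.
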